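# Pinwheel stabilization by Euclidean symmetry near the onset of pattern formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that shift symmetry breaking can prevent the annihilation of pinwheels in the E(2)-symmetric Swift-Hohenberg model of Schnabel, Kaschube and Wolf, close to onset. The mechanism is topological: a translation invariant ensemble of monochromatic waves with finite variance and no mean current has pinwheels unless each map represents only two orientations. For a stabilizing local nonlinearity, on a fixed torus with sufficiently dense critical directions, we find the exact coupling strength above which every stable state has pinwheels. It equals 1/3 for purely local interactions. For any fixed nonzero coupling and sufficiently close to onset, we also bound the pinwheel density of stable states from below, uniformly over large tori. This bound holds for all stable states in an explicit parameter region, and elsewhere for those of bounded rescaled amplitude.

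---

Orientation maps in the visual cortex contain many pinwheels, point defects around which the preferred orientation runs through all of its values [1]. They persist in the adult brain, although in many models of development they annihilate in pairs and leave a map without defects [2]. These models are invariant under separate rotations of the cortical sheet and of the preferred orientations. The geometry of visual space demands only invariance under joint rotations, the shift-twist action of the Euclidean group E(2) [3]. It has therefore been proposed that pinwheels survive because the separate orientation shift symmetry is broken [4,5].

Earlier studies disagree on this proposal. Lee, Yahyanejad and Kardar supported it by analytical arguments and simulations [5], and the even and odd planforms selected by the reduced symmetry were studied in [3,6]. Pinwheels can also be stabilized without it, by long-range interactions [7,8] or by coupling to other maps [9]. Schnabel, Kaschube and Wolf [10] introduced a model with a tunable strength $\epsilon$ of shift symmetry breaking (SSB) and compared three families of planforms. They reported that pinwheel-free patterns stay stable as SSB grows, and concluded that Euclidean symmetry has no direct effect on defect stability. To show that pinwheels *must* survive, one has to control all stable states, including irregular ones and those modulated over long distances.

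Here we do this for the model of [10] near onset, and reach the opposite conclusion. We first show that standing waves cannot represent more than two orientations without forming pinwheels (Theorem 1). We then show that, when the local term is stabilizing, stable states on a fixed torus with sufficiently dense critical directions are such standing waves once $\epsilon$ exceeds an explicit sharp threshold $\epsilon_c\le 1/3$ (Theorem 2). Almost every initial condition then develops into a map with pinwheels. Finally we treat arbitrarily large tori, where no reduction to finitely many amplitudes is available. When SSB is large compared with the distance from onset, stable states have a pinwheel density bounded below independently of size (Theorem 3). Outside an explicit parameter region this last result assumes an amplitude bound.

An orientation map is a complex field $z$ with preferred orientation $\frac12\arg z$. We work on the torus $\mathbb R^2/(L\mathbb Z)^2$ with critical wavenumber $1$, so that the column spacing is $\Lambda=2\pi$. Let $\langle f,f'\rangle$ be the spatial mean of $\operatorname{Re}f\bar f'$, and $\|\cdot\|$ its norm. Let $S$ be the Fourier multiplier $e^{2i\arg k}$, set to zero at $k=0$, and put $Jz=S^2\bar z$. The model is

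$$\partial_tz=rz-(1+\Delta)^2z+\kappa Jz-N[z],\tag{1}$$

$$N[z]=(g-1)|z|^2z+(2-g)\Big[(K_\sigma*|z|^2)\,z+\tfrac12(K_\sigma*z^2)\,\bar z\Big].$$

Here $K_\sigma$ is the normalized Gaussian of width $\sigma>0$, and $0\le g\le2$. The case $g=2$ is the purely local model. In [10] the coupling is written $\kappa=\epsilon r$. Since $z\mapsto iz$ reverses its sign, we take $\kappa\ge0$. The distance from onset is $\mu=r+\kappa$, so that $\kappa/\mu=\epsilon/(1+\epsilon)$ when $r>0$. We allow $r$ of either sign.

On fields of mean zero, $J$ is an orthogonal involution. Its fixed points, the *even* fields, are the fields $S\psi$ with $\psi$ real. Equation (1) is the gradient flow of $E/2$, where

$$E=-\mu\|z\|^2+\|(1+\Delta)z\|^2+\kappa\langle z,(1-J)z\rangle+\tfrac12Q(z),\qquad Q(z)=\langle N[z],z\rangle .$$

Because $\hat K_\sigma\ge0$,

$$Q(z)\ge(g-1)\,\||z|^2\|^2+(2-g)\|z\|^4\ge\|z\|^4\qquad(1\le g\le2).\tag{2}$$

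We call a steady state *stable* if the second variation of $E$ is nonnegative. This includes marginally stable states. For $\mu>0$ the rescaled steady state $u=z/\sqrt\mu$ satisfies

$$(1+\Delta)^2u+\kappa(1-J)u=\mu(u-N[u]),\tag{3}$$

$$\mu^{-1}\big[\|(1+\Delta)u\|^2+\kappa\langle u,(1-J)u\rangle\big]+Q(u)=\|u\|^2.\tag{4}$$

We count only zeros that cannot be removed by small perturbations. Let $Z(z)$ be the lower limit of the number of zeros of $z'$ as $z'\to z$ in $C^1$. If all zeros of $z$ are nondegenerate, this is their number. The count $Z$ is lower semicontinuous in $C^1$, and the *pinwheel density* is $\rho=\Lambda^2Z/L^2$. Likewise, a field on $\mathbb R^2$ is *pinwheel-free* if on each closed square it is a $C^1$ limit of fields without zeros.

Lower bounds on $Z$ for stable states govern the outcome of development, by the following standard fact.

**Lemma 1.** *Let $1\le g\le2$. Every solution of (1) with initial value in $H^2$ converges in $C^1$ to a steady state $z_\infty$, and $Z(z(t))\ge Z(z_\infty)$ for all large $t$. The limit is stable for almost every initial value, that is, outside a set which is meagre and null for every nondegenerate Gaussian measure on $H^2$.*

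*Proof.* By (2), $E$ is coercive on $H^2$. Solutions are therefore global, and by parabolic smoothing their orbits for $t\ge1$ are precompact in $H^3\subset C^1$. The energy is analytic with Fredholm Hessian, so the Łojasiewicz-Simon inequality gives convergence [11]. Lower semicontinuity gives the bound on $Z$. (Should $Z(z_\infty)$ be infinite, the bound is to be read as $Z(z(t))\to\infty$.)

An orbit of the time-one map that stays near an unstable steady state lies in a $C^1$ centre-stable manifold of finite positive codimension [12]. Countably many such neighbourhoods cover the unstable steady states. By backward uniqueness for the adjoint linearized equation, the derivative of the time-one map has dense range. The iterated preimages of these manifolds are thus again $C^1$ manifolds of positive codimension. Their union is meagre and Gaussian null. ∎

The obstruction to annihilation comes from the current $j=\operatorname{Im}(\bar z\nabla z)=|z|^2\nabla\arg z$, whose vortices are the pinwheels. Their density is known for Gaussian waves [13]. The next result needs no assumption of Gaussian statistics or independent phases.

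**Theorem 1.** *Let $z$ be a random solution of $(1+\Delta)z=0$ on $\mathbb R^2$, with translation invariant law and $\mathbb E|z(0)|^2<\infty$. Suppose that the spatial mean of $j$ vanishes almost surely. Then almost every pinwheel-free realization is a constant multiple of a real function.*

*Proof.* Fix a rational angle $\vartheta$ and write $e^{-i\vartheta}z=a+ib$. Then $j=a\nabla b-b\nabla a$ and $\operatorname{div}j=0$. We show that, for almost every pinwheel-free realization, $j$ vanishes on $\{a=0\}$. We may assume $a\not\equiv0$.

Let $D=[0,R]^2$ with $R$ an integer. The nodal set of $a$ is a locally finite graph with analytic edges [14]. By Sard's theorem and translation invariance, it almost surely avoids the corners of $D$ and meets the sides only in simple zeros. Let $n_R$ be their number. Let $\Psi$ be the primitive along $\partial D$ of the outward flux of $j$, with $\Psi(0)=0$. It is single valued because $\operatorname{div}j=0$. We claim that a pinwheel-free field satisfies

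$$I_R:=\int_{D\cap\{a=0\}}|j|\,ds\le n_R\max_{\partial D}|\Psi|.\tag{5}$$

By analyticity we can subdivide the nodal graph in $D$ into finitely many open edges, on each of which $b$ vanishes either identically or nowhere. Choose a short segment across each edge of the second kind, along which $b\neq0$. Choose also a short boundary segment around each zero of $a$ on $\partial D$, along which the derivative of $a$ does not vanish. In each face of the graph, join the endpoints of these segments by a compact connected set.

Take a zero-free field $C^1$-close to $a+ib$ on $D$, and let $\theta$ be a continuous choice of its phase. Its real part has no zero on the chosen compact sets. Each face therefore receives an integer $\iota$, defined by $|\theta-\pi\iota|<\pi/2$ on its compact set.

Across an edge with $b\ne0$, the label $\iota$ increases by one in the direction of the normal vector $j=-b\nabla a$. On the other edges $j=0$. Along each chosen boundary segment the real part of the approximating field has exactly one zero, so $\iota$ changes by $\pm1$. Now apply the divergence theorem in each face, multiply by its label and sum. This gives $I_R=\oint_{\partial D}\iota\,d\Psi$, and summation by parts gives (5).

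Next we show that the right side of (5) is $o(R^2)$ in probability. Interior estimates and the Borel-Cantelli lemma show that $z$ almost surely grows at most polynomially. Its spectrum lies on the unit circle, so its restriction to a coordinate axis is entire of exponential type. By Jensen's formula $a$ has $O(R)$ zeros on the two sides of $D$ through the origin. By translation invariance $n_R/R$ is bounded in probability.

The current is integrable, since $\mathbb E|\nabla z|^2=\mathbb E|z|^2$. By the ergodic theorem $R^{-1}\int_0^Rj_2(s,y)\,ds$ converges. For fixed heights $y,y'$, the two integrals differ by the flux through two segments of length $|y-y'|$, which is bounded in probability. The limit is therefore invariant under all translations. It equals the spatial mean of $j_2$, which is zero. The same holds on vertical lines. Hence $R^{-1}\max|\Psi|\to0$ in probability.

Thus $I_R/R^2\to0$ in probability on the pinwheel-free event. By the ergodic theorem, the stationary random measure $|j|\,ds$ on $\{a=0\}$ vanishes almost surely on that event.

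This holds for all rational $\vartheta$ at once. If $j\ne0$ at some point, then the phase has nonzero gradient there. It takes a value $\vartheta+\pi/2$ with $\vartheta$ rational at a nearby point where still $j\neq0$, a contradiction. So $j\equiv0$ and the phase is locally constant where $z\ne0$. Analyticity completes the proof. ∎

The travelling wave $e^{ik\cdot x}$ represents all orientations without pinwheels, and it carries a current. Even fields do not have this option. An even monochromatic field is $z=S\psi=-(\partial_1+i\partial_2)^2\psi$ with $\psi$ real and $(1+\Delta)\psi=0$. We call it a *cross* if

$$\psi=\sqrt{2m_1}\cos(e\cdot x+\phi_1)+\sqrt{2m_2}\cos(e^\perp\cdot x+\phi_2)\tag{6}$$

for orthogonal unit vectors $e,e^\perp$ and $m_1,m_2\ge0$.

**Corollary.** *In a translation invariant ensemble of even monochromatic fields with finite variance, almost every pinwheel-free realization is a cross.*

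*Proof.* Each term of $j$ is a product of a second and a third derivative of $\psi$. The total order is odd, so the term is a divergence and has mean zero. By Theorem 1, $e^{-2i\alpha}z$ is real for some $\alpha$. With $e=(\cos\alpha,\sin\alpha)$ this says $\partial_e\partial_{e^\perp}\psi=0$, and the Helmholtz equation gives (6). ∎

To apply these results we need the quartic energy of a planform

$$u=\sum_j\big(A_je^{ik_j\cdot x}+B_je^{-ik_j\cdot x}\big),\qquad k_j=(\cos\alpha_j,\sin\alpha_j),$$

with directions $\alpha_j$ distinct modulo $\pi$. Put $m_j=|A_j|^2+|B_j|^2$ and $p_j=2A_jB_j$, so that $|p_j|\le m_j$. A nonzero vector is a sum of two unit vectors in at most one way, up to order. Parseval's identity therefore gives

$$Q=\sum_{j,l}\Gamma_{jl}\big(m_jm_l+\tfrac12\operatorname{Re}p_j\bar p_l\big),\qquad \Gamma_{jl}=(1-\tfrac12\delta_{jl})\,\Gamma(\alpha_j-\alpha_l),\tag{7}$$

$$\Gamma(\alpha)=g+2(2-g)e^{-\sigma^2}\cosh(\sigma^2\cos\alpha).$$

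These are the coupling coefficients of [7,10]. The function $\Gamma$ is positive, and it is convex and nondecreasing in $\cos^2\alpha$. For $1\le g\le2$ the ratio $G=\Gamma/\Gamma(0)$ satisfies $\frac12<G\le1$.

A direction is *active* if $m_j>0$. An active direction is *standing* if $|A_j|=|B_j|$. Then $p_j=m_je^{i\chi_j}$, the wave takes values in the line $e^{i\chi_j/2}\mathbb R$, and it carries no current. Even waves are standing, with $\chi_j=4\alpha_j$. For them (7) becomes

$$Q=\sum_{j,l}(1-\tfrac12\delta_{jl})W(\alpha_j-\alpha_l)m_jm_l,\qquad W(\alpha)=\Gamma(\alpha)\big(1+\tfrac12\cos4\alpha\big).\tag{8}$$

We first consider a fixed torus. Call it *$\delta$-fine* if every unit vector lies within $\delta$ of a unit vector of its dual lattice. For example, $L=2\pi5^n$ is $\delta$-fine for all large $n$, because $(3+4i)/5$ is not a root of unity. For $1\le g\le2$ define

$$\epsilon_c=\min_\beta\frac{2G(\beta)-1}{|2G(\beta)-e^{4i\beta}|},\qquad\tau_c=\frac{\epsilon_c}{1+\epsilon_c}.\tag{9}$$

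Then $\epsilon_c>0$, and taking $\beta=\pi/4$ shows $\epsilon_c\le1/3$. For $g=2$ we have $\epsilon_c=1/3$ and $\tau_c=1/4$.

**Theorem 2.** *Let $1\le g\le2$ and $\sigma>0$. Below, how small $\mu>0$ must be depends on $L,g,\sigma,\tau$.*

*(a) Let $0\le\tau<\tau_c$, and let the dual lattice contain a unit vector. For $\kappa=\tau\mu$ and small $\mu$ there is a stable steady state without zeros.*

*(b) Let $\tau>\tau_c$. There is $\delta>0$ such that on every $\delta$-fine torus, for small $\mu$ and all $\kappa\ge\tau\mu$, every stable steady state has $Z>0$.*

*(c) If $g=2$, then $\delta$ in (b) can be chosen so that all these states satisfy $\rho\ge c(\tau)>0$, with $c(\tau)$ independent of $L$. If in addition $\kappa/\mu$ is large enough, depending on $L$, they satisfy $2<\rho<2\sqrt3$.*

*Proof.* Fix $L$, and let $\mathcal X$ be the kernel of $1+\Delta$. Consider stable steady states with $\mu\to0$ and $\kappa/\mu\to t\in[0,\infty]$. By (2) and (4), $\|u\|\le1$ and $\|(1+\Delta)u\|\to0$. The two operators on the left of (3) are nonnegative and commute, so $u$ is bounded in $H^4$. A subsequence converges in $C^1$ to an element of $\mathcal X$, which is even if $t=\infty$.

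Test the equation and the second variation with elements of $\mathcal X$. This shows that the limit is a critical point with nonnegative Hessian of

$$\mathcal E_t=-\sum_j\big[(1-t)m_j+t\operatorname{Re}(p_je^{-4i\alpha_j})\big]+\tfrac12Q .$$

For $t=\infty$ this means $-\sum m_j+Q/2$ on the even fields. We classify these limits.

For finite $t$, put $\xi_j=(A_j,\bar B_j)$ and

$$H_j=\begin{pmatrix}a_j&b_j\\ \bar b_j&a_j\end{pmatrix},\qquad a_j=t-1+\sum_l\Gamma_{jl}m_l,\qquad b_j=-te^{4i\alpha_j}+\tfrac12\sum_l\Gamma_{jl}p_l .$$

The first and second order conditions are

$$H_j\xi_j=0,\qquad\sum_j\eta_j^*H_j\eta_j+\tfrac12Q(\dot m,\dot p)\ge0.\tag{10}$$

Here $(\dot m,\dot p)$ is the first order change produced by $\dot\xi=\eta$, and $Q$ is the quadratic form (7).

If an active direction is not standing, the first condition forces $H_j=0$. If it is standing, $\eta_j=(A_j,-\bar B_j)$ is orthogonal to $\xi_j$ and has $\dot m_j=\dot p_j=0$, so $H_j\ge0$. For an inactive direction every $\eta_j$ has $\dot m_j=\dot p_j=0$, so again $H_j\ge0$.

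*Two active directions $j\ne l$.* Suppose that $j$ is not standing. The map $\xi_j\mapsto(m_j,p_j)$ is then a submersion. Choose $\eta_l=\xi_l/2$, and choose $\eta_j$ with $(\dot m_j,\dot p_j)=-(m_l,p_l)$. The first sum in (10) vanishes, while

$$Q(\dot m,\dot p)=\big[\Gamma(0)-2\Gamma(\alpha_j-\alpha_l)\big]\big(m_l^2+\tfrac12|p_l|^2\big)<0 .$$

This is impossible, so all active directions are standing. For $t=\infty$ they are standing by definition. In both cases the variation $\eta_j=\xi_j/2m_j$, $\eta_l=-\xi_l/2m_l$ gives

$$\cos(\chi_j-\chi_l)\le\frac{3}{2G(\alpha_j-\alpha_l)}-2<1.\tag{11}$$

So the limit has zero mean current and is not a multiple of a real function. Theorem 1, applied to its uniformly random translate, gives $Z>0$.

*At most one active direction.* The zero field is unstable, so take the active direction to be $\alpha$. The conditions $H\ge0$, $H\xi=0$ say that $(m,p)$ minimizes a strictly convex function on the cone $|p|\le m$.

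For $t\le1/3$ the minimizer is

$$m=2(1-t)/\Gamma(0),\qquad p=4te^{4i\alpha}/\Gamma(0).$$

The smaller eigenvalue of $H$ in the direction $\alpha+\beta$ is then

$$(1-t)(2G(\beta)-1)-t\,|2G(\beta)-e^{4i\beta}|.\tag{12}$$

For $t\ge\tau>\tau_c$, this is negative on an interval of $\beta$ that does not depend on $t$.

For $1/3\le t\le\infty$ the state is even, with $m=4/(3\Gamma(0))$. Adding an even wave of small power $m'$ at relative angle $\beta$ changes the energy by $(W(\beta)m-1)m'$ to leading order. At $\beta=\pi/4$ the coefficient is $\frac23G(\pi/4)-1<0$.

On a $\delta$-fine torus with $\delta$ small, a single active direction is therefore impossible for all $t\ge\tau$. Lower semicontinuity of $Z$ proves (b).

For (a), let $t=\tau<\tau_c$, and take the one-direction state above. Its own matrix $H$ vanishes, and by (12) all the others are positive definite. The energy thus grows quadratically in the active variables $(m,p)$ and linearly in the other powers $m_l$. The compact set $\mathcal S\subset\mathcal X$ of fields with these values of $(m_j,p_j)$ is therefore a strict local minimum set. Its elements have no zeros, because $|p|<m$.

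Minimize $\mu^{-2}E(\sqrt\mu\,u)$ over those $u\in H^2$ that lie in a small closed $L^2$ neighbourhood of $\mathcal S$. As $\mu\to0$, the term $\mu^{-1}\|(1+\Delta)u\|^2$ forces the minimizers to approach $\mathcal X$, and hence $\mathcal S$. They are then interior minimizers, so they are stable steady states. They approach $\mathcal S$ in $C^1$ and eventually have no zeros. This proves (a).

For (c) we have $\Gamma\equiv2$, and (11) reads $\cos(\chi_j-\chi_l)\le-\frac12$. There are at most three active directions, and three only if the $\chi_j$ are equally spaced.

We exclude three. For finite $t$, use the coordinates $(m_j,\chi_j)$ on standing planforms. All second derivatives in the $m_j$ equal $3/2$, so the Hessian form vanishes on $\dot m=(0,1,-1)$, $\dot\chi=0$. But the mixed derivative of this variation with $\chi_1$ is $\pm\sqrt3\,m_1\ne0$, which contradicts nonnegativity. For $t=\infty$, the number $e^{i(\chi_j-\chi_l)}=e^{4i(\alpha_j-\alpha_l)}$ lies in $\mathbb Q(i)$ and is not a primitive cube root of unity.

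The limit is thus a rhombic crystal of two standing waves, at an angle $\alpha\in(0,\pi/2]$. Its zeros are the crossings of two families of lines with spacing $\pi$. They are nondegenerate, so the limit and all $C^1$-close fields have $\rho=4\sin\alpha$. For $t=\infty$ we have $\cos4\alpha<-\frac12$, that is, $\pi/6<\alpha<\pi/3$. This proves the last claim of (c).

It remains to bound $\alpha$ below. Suppose $\alpha\to0$ along a sequence of such crystals with $\delta\to0$ and $t\ge\tau>1/4$. For finite $t$, put $P=p_1+p_2$ and $T=2(m_1+m_2)+t-1$. Then (10) gives

$$te^{4i\alpha_j}-P=\lambda_je^{i\chi_j},\qquad\lambda_j=T-\tfrac32m_j,$$

and $T\ge|te^{4i\beta}-P|$ for every inactive direction $\beta$. If $t$ is unbounded or infinite, then $e^{i\chi_j}-e^{4i\alpha_j}\to0$ along a subsequence, contradicting (11).

Otherwise we pass to a limit, in which $\lambda_1e^{i\chi_1}=\lambda_2e^{i\chi_2}$ and $T\ge t+|P|$. By (11) there are two cases. Either $\lambda_1=\lambda_2=0$, and then $|P|=t$. Or $\lambda_2=-\lambda_1$ and $e^{i\chi_2}=-e^{i\chi_1}$, and then $|P|=4t$. In both cases $\lambda_1+\lambda_2=0$, which gives $T=\frac35(1-t)$. Hence $\frac35(1-t)\ge2t$, so $t\le3/13<1/4$, a contradiction. ∎

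Theorem 2 approaches onset at fixed size. In a cortex larger than the coherence length $\mu^{-1/2}$, steady states may contain domains, walls and curved stripes. The next theorem covers this regime. Its conditions on $\mu$ and $\kappa$ hold near onset for every fixed $\kappa>0$, however small.

**Theorem 3.** *(a) Let $1<g<3/2$ and $\sigma\ge4(2-g)/(3-2g)$. There are $c,C_0>0$, depending only on $g,\sigma$, such that if*

$$0<\mu\le1/C_0,\qquad\kappa\ge C_0\mu,\qquad L\ge C_0\mu^{-1/2},$$

*then every stable steady state has $\rho\ge c$. Almost every solution of (1) has $\rho\ge c$ at all sufficiently late times.*

*(b) Let $0\le g\le2$, $\sigma>0$ and $B>0$ be arbitrary. With constants that also depend on $B$, the same bound holds for every stable steady state with $\max|z|\le B\sqrt\mu$.*

We first describe steady states with few pinwheels on the scale of a few columns. This step does not use stability. Fix a smooth radial cutoff $0\le\zeta\le1$, supported in $\frac12<|k|<2$ and equal to one near $|k|=1$. With $D=-i\nabla$, put

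$$\psi=\operatorname{Re}S^{-1}\zeta(D)u .$$

Then $S\psi$ is the even part of $\zeta(D)u$.

**Lemma 2.** *Consider a sequence of solutions of (3) with $\mu\to0$, $\kappa/\mu\to\infty$, $\rho\to0$ and bounded mean of $|u|^4$. Along a subsequence, their uniformly random translates converge in law in $C^1_{\rm loc}$ to a random cross.*

*Proof.* By (4), the odd part of $\zeta(D)u$ has norm $O(\sqrt{\mu/\kappa})$. It is band limited, so the same holds for its derivatives.

On the support of $1-\zeta$ the left side of (3) is invertible. On even and odd fields its inverse has the symbols $(1-|k|^2)^{-2}$ and $[(1-|k|^2)^2+2\kappa]^{-1}$, and on constants it is $(1+\kappa)^{-1}$. The right side of (3) is $O(\mu)$ in the mean $L^{4/3}$ norm. The periodic Mikhlin theorem [15] shows that $(1-\zeta(D))u$ is $O(\mu)$ in the mean $W^{4,4/3}$ norm, uniformly in $L$ and $\kappa$. By Sobolev embedding, random translates of $u-S\psi$ tend to zero in probability in $C^1_{\rm loc}$.

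The fields $\psi$ and $S\psi$ are band limited with bounded mean square, so their translates are tight in $C^\infty_{\rm loc}$. By (4), $\|(1+\Delta)\psi\|\to0$. Any limit is therefore an even monochromatic ensemble of finite variance.

Finally, an arbitrarily small $C^1$ perturbation of $u$ has at most $Z(u)$ zeros. A randomly placed square of fixed size contains one of them with probability $O(\rho)\to0$. So the limit is almost surely pinwheel-free, and the Corollary applies. ∎

*Proof of Theorem 3.* If the bound for steady states fails, there is a sequence of stable states with $\mu\to0$, $\kappa/\mu\to\infty$, $\mu L^2\to\infty$ and $\rho\to0$. The mean of $|u|^4$ is bounded, by (2) and (4) in case (a) and by assumption in case (b). So Lemma 2 applies.

We use two consequences of (8). First, a cross of total power $M=m_1+m_2$ satisfies

$$Q\ge wM^2,\qquad w=\min\big\{\tfrac34\Gamma(0),\ \tfrac38\Gamma(0)+\tfrac34\Gamma(\pi/2)\big\}.\tag{13}$$

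Convexity of $\Gamma$ in $\cos^2\alpha$ gives

$$W(\pi/4)=\tfrac12\Gamma(\pi/4)\le\tfrac14\big[\Gamma(0)+\Gamma(\pi/2)\big]<w.\tag{14}$$

Second, let $\eta=\sqrt2e^{2i\arg k}\cos(k\cdot x+\vartheta)$, and let $V_k[u](x)$ be the average over $\vartheta$ of $\operatorname{Re}(\bar\eta\,N'[u]\eta)(x)$. This is a translation covariant quadratic expression in $u$. Its kernel is dominated by a fixed finite measure and depends continuously on $k\neq0$. If $u$ is a cross and $k=e_\beta=(\cos\beta,\sin\beta)$, then

$$\text{mean of }V_k[u]=\sum_{j=1,2}W(\beta-\alpha_j)\,m_j.\tag{15}$$

For $\beta$ outside the directions of the cross this follows from (8). It extends to all $\beta$ by continuity.

*Part (a).* The integrand of $Q$ is nonnegative, since $|u(x)|^2|u(y)|^2+\frac12\operatorname{Re}\bar u(x)^2u(y)^2\ge0$. Quadratic expressions in $u$ are uniformly integrable. Fatou's lemma, (4) and (13) give $w\,\mathbb EM^2\le\mathbb EM$ for the limiting cross. Hence $\mathbb EM\le1/w\le2/3$, where we used $G>\frac12$ and $\Gamma(0)\ge2$.

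For each $\beta$, choose dual lattice vectors $k=e_\beta+O(1/L)$. The wave $\eta$ is even, and $\mu^{-1}\|(1+\Delta)\eta\|^2\to0$. Stability and (15) imply $\mathbb E\sum_jW(\beta-\alpha_j)m_j\ge1$. Averaging over $\beta$ gives $\overline W\,\mathbb EM\ge1$, where $\overline W$ is the mean of $W$. On the other hand, $1-\cos\alpha\ge2\alpha^2/\pi^2$ on $[-\pi,\pi]$, so

$$\overline W\le g+\frac{3(2-g)}{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos\alpha)}d\alpha<g+\frac{2(2-g)}\sigma\le\frac32 .$$

This is a contradiction. The statement about solutions follows from Lemma 1.

*Part (b).* Averaging over $\beta$ no longer suffices. We show instead that the crosses are aligned over distances much larger than $\mu^{-1/2}$, and then perturb at $45^\circ$ to them.

*Step 1: passage to the coherence scale.* Put $h=\sqrt\mu$ and define the real band limited fields

$$v=h^{-1}(1+\Delta)\psi,\qquad F=\operatorname{Re}S^{-1}\zeta(D)N[u].$$

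By (3),

$$(1+\Delta)\psi=hv,\qquad(1+\Delta)v=h(\psi-F).\tag{16}$$

The fields $\psi$ and $F$ are uniformly bounded, and $\|v\|$ is bounded by (4).

Let $d(x)$ be the distance of $u(x+\cdot)$ from the compact set of crosses bounded by $B$, in a bounded metric for locally uniform convergence. By Lemma 2 its mean tends to zero. Lift all fields to the plane and set $X=hx$. By Markov's inequality we can choose the origin so that

$$\int d\,(1+|X|)^{-3}dX\to0,\qquad\int v^2(1+|X|)^{-3}dX\le C .$$

Along a subsequence, $(\psi,v,F)$ has a nonnegative Hermitian matrix of semiclassical measures $m_{ff'}$ on $\mathbb R^2_X\times\mathbb R^2_k$ [16]. They are defined by

$$\int\varphi(X)\,(a(D)f)\,\overline{f'}\,dX\to\int\varphi(X)a(k)\,dm_{ff'}$$

for smooth compactly supported $\varphi,a$, where $D=-ih\nabla_X$. By (16), $m:=m_{\psi\psi}$ and $m_{vv}$ are carried by $|k|=1$. The $X$-marginal of $m$ is $M(X)\,dX$, where $M$ is the bounded weak limit of $\psi^2$.

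Linear inequalities between spatial means that hold for all bounded crosses pass to such weak limits. To see this, note that each expression we use is a translation covariant polynomial in $u$, continuous under bounded locally uniform convergence. Averaging it over $x$-discs of fixed radius does not change its weak limit in $X$. Since $d\to0$ locally in measure, the average may be evaluated on a nearby cross. As the radius grows, these averages converge to spatial means, uniformly over bounded crosses.

For a cross $\psi=\psi_1+\psi_2$, the higher harmonics of $N[u]$ have wavenumbers $\sqrt5$ and $3$, and $\zeta$ removes them. By (8), $F=c_1\psi_1+c_2\psi_2$ with bounded real constants $c_j$. The mean of $F\psi$ is $Q$, which is at least $w(2sM-s^2)$ for every real $s$. We obtain

$$m_{FF}\le Cm,\qquad\int_k\operatorname{Re}m_{F\psi}\ge wM(X)^2\,dX.\tag{17}$$

In the same way, (15) shows that $V_{e_\beta}[u]$ converges weakly to $\int W(\beta-\arg k)\,m(X,dk)$.

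*Step 2: power propagates along complete lines.* Write $\partial=k\cdot\nabla_X$. If $(1+\Delta)f=hf_1$ and $(1+\Delta)f'=hf_1'$, the commutator of $1+\Delta$ with $\varphi(X)a(D)$ gives $2i\,\partial m_{ff'}=m_{f_1f'}-m_{ff_1'}$. Applied to (16), this yields

$$\partial m=\operatorname{Im}m_{v\psi},\qquad\partial m_{vv}=\operatorname{Im}m_{\psi-F,\,v},\qquad2\partial^2m=m_{vv}-m+\operatorname{Re}m_{F\psi}.\tag{18}$$

Let $q=m+m_{vv}$. Nonnegativity of the matrix and (17) give

$$|\partial q|\le Cq,\qquad|\partial^2m|\le Cq,\qquad2\partial^2m\ge q-Cm.\tag{19}$$

Parametrize $\mathbb R^2\times S^1$ by an oriented line $\ell$ and arclength $s$ along it. By Gronwall's inequality, translation along the lines by $s$ changes $q$ by a factor of at most $e^{C|s|}$. Hence there is a $\sigma$-finite measure $\nu$ on lines such that

$$q=q_\ell(s)\,ds\,d\nu(\ell),\qquad m=m_\ell(s)\,ds\,d\nu(\ell),$$

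with $q_\ell$ continuous and strictly positive. By (19), for almost every $\ell$ the function $m_\ell\ge0$ is $C^1$ and strictly convex near each of its zeros. Its zeros are therefore isolated. The measure $\nu$ has no atoms, because $M(X)\,dX$ gives no mass to a line.

*Step 3: the lines are aligned.* Let $a,b$ be real smooth symbols supported in small discs around two unit vectors. Choose the discs so that no vector of one is parallel or perpendicular to a vector of the other. Put

$$\Phi_a=\operatorname{Im}\big(\overline{a(D)\psi}\;\nabla_xa(D)\psi\big),$$

and define $\Phi_b$ in the same way. These fields are uniformly bounded. By (16), $\operatorname{div}_X\Phi_a=\operatorname{Im}(\overline{a(D)\psi}\,a(D)v)$ is bounded in $L^2_{\rm loc}$, and likewise for $\Phi_b$. The div-curl lemma [17] states that under these conditions $\det(\Phi_a,\Phi_b)$ converges in distributions to the determinant of the weak limits.

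On a cross, one of $\Phi_a,\Phi_b$ vanishes identically. So the weak limits $\Phi_a^\infty=\int a^2k\,m(X,dk)$ and $\Phi_b^\infty$ have determinant zero almost everywhere.

Mollify $\Phi_a^\infty$ by a nonnegative approximate identity $\gamma$, and integrate the determinant against a test function $\varphi\ge0$. The result tends to zero, since both limits are bounded functions. It equals

$$\iint a(k)^2b(k')^2\det(k,k')\iint\varphi(\ell'(s'))\,\gamma\big(\ell'(s')-\ell(s)\big)\,m_\ell(s)\,m_{\ell'}(s')\,ds\,ds'\,d\nu\,d\nu .$$

The factor $\det(k,k')$ has constant sign. Its modulus times the inner integral tends to the value of $\varphi\,m_\ell m_{\ell'}$ at the intersection of $\ell$ and $\ell'$. Apply Fatou's lemma for countably many choices of $a,b,\varphi$. It follows that almost every pair of lines that are neither parallel nor perpendicular meets at a zero of $m_\ell$ or of $m_{\ell'}$.

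Call a point a *centre* if the lines through it have positive $\nu$-measure. There are at most countably many centres, because $\nu$ is $\sigma$-finite and has no atoms. Each $m_\ell$ has countably many zeros. By Fubini's theorem, almost every oblique pair therefore meets at a centre.

If there is no centre, almost all lines belong to two fixed perpendicular directions. Suppose instead that $X_*$ is a centre. For almost every $\ell'$, almost every line through $X_*$ is oblique to $\ell'$ and contains no other centre. Thus almost every $\ell'$ passes through $X_*$. A similar alternative between parallel and radial fields occurs for line-energy Ginzburg-Landau models [18].

In either case, for every $R$ we can find a disc of radius $R$ and an angle $\beta$ such that

$$W(\beta-\arg k)\le W(\pi/4)+1/R\quad\text{for $m$-almost every $(X,k)$ over the disc.}\tag{20}$$

In the first case take $\beta$ at $45^\circ$ to the two directions. In the second take the disc far from $X_*$, and $\beta$ at $45^\circ$ to the radial direction.

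*Step 4: instability.* Let $\varphi$ be a rescaled smooth bump supported in this disc, with $\int\varphi^2=1$, and put $y=\int\varphi^2M$. Integrate the last equation of (18) against $\varphi^2$. With (17) and Jensen's inequality this gives

$$wy^2\le w\int\varphi^2M^2\le y+O(R^{-2}).\tag{21}$$

Now test the second variation with the periodization of

$$S\zeta(D)\big[\sqrt2\,\varphi(hx)\cos(e_\beta\cdot x+\vartheta)\big].$$

The support of $\varphi(h\,\cdot)$ fits into the torus, because $hL\to\infty$. This field is exactly even, so the term containing $\kappa$ vanishes. It differs from $\sqrt2e^{2i\beta}\varphi(hx)\cos(e_\beta\cdot x+\vartheta)$ by a relative $L^2$ error $O(h)$, and $N'[u]$ is uniformly bounded on $L^2$. Average over $\vartheta$ and let $h\to0$. Stability, Step 1 and (20) give

$$1\le4\int|\nabla\varphi|^2+\int\varphi^2\,W(\beta-\arg k)\,dm\le W(\pi/4)\,y+O(1/R).$$

By (21), $\limsup_{R\to\infty}y\le1/w$. Hence $w\le W(\pi/4)$, which contradicts (14). ∎

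These results identify a direct effect of Euclidean symmetry on defect stability. With the full shift symmetry, a map can lose its pinwheels and still represent all orientations by becoming a travelling wave. For $g=2$ and $\kappa=0$, the wave $\sqrt r\,e^{ik\cdot x}$ with $|k|=1$ is even a global energy minimizer. Sufficiently strong SSB removes the mean current. The only pinwheel-free monochromatic maps that remain represent two orientations, and they are invaded by waves carrying the missing ones.

The stability of pinwheel-free patterns reported in [10] is thus confined to weak SSB. For $1\le g\le2$, in the setting of Theorem 2, it ends exactly at $\epsilon_c\le1/3$. Beyond that point pinwheels survive from almost every initial condition, without the help of long-range interactions or of a second map.

Several questions remain open. The threshold (9) is proved for fixed tori, whereas the bounds uniform in size require large $\kappa/\mu$. We have not removed the amplitude bound from Theorem 3(b), and that part does not assert that stable states obeying the bound exist. The constants $c$ come from compactness and are not explicit. Finally, the interval $(2,2\sqrt3)$ of Theorem 2(c) contains the density near $\pi$ measured in the cortex [8], but the corresponding maps are crystals. Our results explain why pinwheels persist. They do not explain their aperiodic arrangement, for which long-range interactions remain the natural candidate [7,10].

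---

[1] T. Bonhoeffer and A. Grinvald, Nature **353**, 429 (1991).

[2] F. Wolf and T. Geisel, Nature **395**, 73 (1998).

[3] P. C. Bressloff, J. D. Cowan, M. Golubitsky, P. J. Thomas and M. C. Wiener, Phil. Trans. R. Soc. Lond. B **356**, 299 (2001).

[4] N. Mayer, J. M. Herrmann and T. Geisel, Neurocomputing **44–46**, 533 (2002).

[5] H. Y. Lee, M. Yahyanejad and M. Kardar, Proc. Natl. Acad. Sci. USA **100**, 16036 (2003).

[6] P. J. Thomas and J. D. Cowan, Phys. Rev. Lett. **92**, 188101 (2004).

[7] F. Wolf, Phys. Rev. Lett. **95**, 208701 (2005).

[8] M. Kaschube, M. Schnabel, S. Löwel, D. M. Coppola, L. E. White and F. Wolf, Science **330**, 1113 (2010).

[9] L. Reichl, S. Löwel and F. Wolf, Phys. Rev. Lett. **102**, 208101 (2009).

[10] M. Schnabel, M. Kaschube and F. Wolf, *Pinwheel stability, pattern selection and the geometry of visual space*, arXiv:0801.3832 (2008).

[11] L. Simon, Ann. of Math. **118**, 525 (1983); R. Chill, J. Funct. Anal. **201**, 572 (2003).

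[12] D. Henry, *Geometric Theory of Semilinear Parabolic Equations* (Springer, 1981); M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds* (Springer, 1977).

[13] M. V. Berry and M. R. Dennis, Proc. R. Soc. Lond. A **456**, 2059 (2000).

[14] S.-Y. Cheng, Comment. Math. Helv. **51**, 43 (1976).

[15] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. (Springer, 2014).

[16] P. Gérard, P. A. Markowich, N. J. Mauser and F. Poupaud, Comm. Pure Appl. Math. **50**, 323 (1997).

[17] F. Murat, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **5**, 489 (1978).

[18] P.-E. Jabin, F. Otto and B. Perthame, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **1**, 187 (2002).
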